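\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\toW}{\overset{W}{\to}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
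\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\blambda}{\boldsymbol{\lambda}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\bDelta}{\mathbf{\Delta}}
\newcommand{\bGamma}{\mathbf{\Gamma}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
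\newcommand{\bTheta}{\mathbf{\Theta}}

\title[A short proof of state evolution for rotationally invariant AMP]{A short
proof of state evolution for Approximate Message Passing with rotationally
invariant matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a rotationally invariant random matrix, the Onsager corrections and state
evolution of Approximate Message Passing (AMP) are series in the free cumulants
of the spectral distribution. Opper, \c{C}akmak, and Winther predicted these
series, and Fan proved them for both symmetric and rectangular matrices.

We give one short, self-contained proof of both of Fan's theorems, with their
original hypotheses and conclusions. Gaussianity of the iterates follows from
Gram-Schmidt orthogonalization and the equation defining the R-transform. The
covariance is then forced by the symmetry of the matrix: symmetry gives a linear
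equation for it, and a suitable continuation of the algorithm makes the solution
unique. The proof uses no combinatorics of partitions or diagrams, and no
earlier state evolution theorem.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Approximate Message Passing (AMP) algorithms alternate between multiplication by
a large random matrix and a row-wise nonlinearity. They originated in multiuser
detection and compressed sensing \cite{Kab03,DMM09}, and are now a standard tool
in high-dimensional statistics and the theory of spin glasses. For a symmetric
matrix $\bW \in \RR^{n \times n}$, an initial vector $\bu_1 \in \RR^n$, and side
information $\bE \in \RR^{n \times k}$, the iteration is
\begin{equation}\label{eq:AMP}
\bz_t=\bW\bu_t-\sum_{s=1}^t b_{ts}\bu_s, \qquad
\bu_{t+1}=u_{t+1}(\bz_1,\ldots,\bz_t,\bE).
\end{equation}
The subtracted sum is the \emph{Onsager correction}. It is chosen so that the
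rows of $(\bz_1,\ldots,\bz_t)$ have a Gaussian empirical limit, and the recursion
for the covariance of this limit is the \emph{state evolution}. For Gaussian
$\bW$, state evolution was established by Bolthausen \cite{Bol14} and by Bayati
and Montanari \cite{BM11}.

When $\bW$ has Haar-distributed eigenvectors and a general spectrum, the
correction and the covariance involve all free cumulants of that spectrum.
Their forms were predicted in \cite{OCW16}, and in \cite{CO20} for rectangular
matrices. Fan \cite[Theorems 4.3 and 5.3]{Fan22} proved both results, obtaining
the rectangular form independently. His theorems underlie later work on
rotationally invariant models, such as the analysis of Langevin dynamics in
\cite{FMWW26}.

We know of three approaches to these results. The proof in \cite{Fan22} conditions
on the eigenvector matrix, as was done in \cite{RSF19,Tak17} for the
divergence-free algorithms known as vector or orthogonal AMP. It tracks the
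quantities $\bu_s^\top\bW^k\bu_t$ through ``partial moment'' coefficients and a
family of block-matrix identities, and it develops a second set of coefficients
and identities for rectangular matrices. Liu and Ma \cite{LM24} gave a simpler
derivation in the symmetric case, which is the closest work to ours. They unfold
(\ref{eq:AMP}) into a long-memory orthogonal AMP algorithm, whose state evolution
they adapt from \cite{DSL24}. They then identify the Onsager coefficients by a
combinatorial recursion for free cumulants, and show separately that the resulting
covariance agrees with Fan's. Their setting has bounded spectrum, Lipschitz
nonlinearities, and Wasserstein-2 convergence in probability. Finally, Gorini,
Jones, Kunisky, and Pesenti \cite{GJKP26} recover the symmetric result for
polynomial nonlinearities from a general diagrammatic theory, which also yields
universality.

\subsection{Contributions}

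We prove both of Fan's theorems in full. Convergence is almost sure and holds in
every Wasserstein order, the spectrum may be unbounded, the nonlinearities may be
non-smooth and of polynomial growth, and the limit covariances are shown to be
non-singular. Beyond basic probability, we use only Stein's lemma and
concentration on the sphere. Three things make the argument short.

First, the series for the covariance requires no derivation. Once the iterates
are known to be Gaussian, the identity
$\bu_r^\top\bW\bu_s=\bu_s^\top\bW\bu_r$ gives a linear equation for their
covariance. That the claimed series satisfies this equation was already noted in
\cite[Lemma A.2]{Fan22}. Our main observation, which we have not seen elsewhere,
is that the equation \emph{determines} the covariance, because we are free to
choose the future steps of the algorithm.

Second, we never pass to the eigenbasis and never need a formula for a
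conditioned Haar matrix. The randomness of $\bW$ enters through a single lemma
on the Gram-Schmidt residuals of $\bu_1,\bz_1,\bu_2,\bz_2,\ldots$, whose proof
does not depend on the nonlinearities or on the Onsager coefficients. It replaces
both the conditioning induction of \cite{Fan22} and the orthogonal AMP theorem
used in \cite{LM24}.

Third, the argument applies to the symmetric dilation of a rectangular matrix.
The two theorems therefore differ essentially in one power series identity,
which in each case is the definition of the relevant R-transform.

Several ingredients are borrowed. Sequential conditioning is due to \cite{Bol14}.
The use of rotations fixing all previous queries and responses is familiar from
lower bounds for matrix-vector algorithms \cite{SWYZ19,CDLLN23}, and Gram-Schmidt
representations of such dynamics appear in \cite{Lu21}. Writing $\bz_t$ as a sum
of centered polynomials of $\bW$ applied to divergence-free vectors is the idea of
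\cite{LM24}, building on \cite{DSL24}; Step 2 of Lemma \ref{lem:gaussian} is a
version of it. In the symmetric case these are the free Appell polynomials
\cite{Ans04}, whose generating function is also used for a linear iteration in
\cite{CO26}. Symmetric embeddings of rectangular AMP were used for Gaussian
matrices in \cite{JM13}.

\subsection{Organization of paper}

Section \ref{sec:prelim} fixes notation. Sections \ref{sec:square} and
\ref{sec:rect} state the two theorems, and Section \ref{sec:ideas} outlines the
proof. Appendix \ref{app:common} contains the common argument, and Appendices
\ref{app:square} and \ref{app:rect} deduce the theorems from it. Appendix
\ref{app:aux} records the standard facts that we use.

\section{Preliminaries on Wasserstein convergence and free
probability}\label{sec:prelim}

\subsection{Notation and conventions}

Functions and products of vectors are evaluated row by row, and
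$\langle \bx \rangle$ is the average of the entries of $\bx$. For
$\bx,\by \in \RR^N$ we set $\langle \bx,\by \rangle=\bx^\top\by/N$ and
$|\bx|=\langle \bx,\bx \rangle^{1/2}$. The Euclidean and operator norms are
$\|\cdot\|$. A scalar added to a matrix stands for that multiple of $\Id$. Power
series are formal. We evaluate them only at matrices that are strictly
triangular in the order of iteration, so each entry of the result is a finite sum.

We call a function $u(z,e)$ on $\RR^t \times \RR^k$ \emph{regular} if it is
continuous and weakly differentiable in $z$, if it and its derivatives
$\partial_1u,\ldots,\partial_tu$ in $z$ have polynomial growth, and if for every
$e$ these derivatives are continuous at $(z,e)$ for Lebesgue-a.e.\ $z$. This is
\cite[Assumption 4.2(d)]{Fan22}. As in the proof given there, we take the
continuous version of $u$ and understand continuity jointly in $(z,e)$.

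\subsection{Wasserstein convergence of empirical distributions}

For $\bX \in \RR^{n \times k}$ and a random vector $X \in \RR^k$ with finite
moments, $\bX \toW X$ means that $\langle f(\bX) \rangle \to \EE[f(X)]$ for every
continuous $f$ of polynomial growth. This is convergence of the empirical law of
the rows in every Wasserstein order. By uniform integrability, it is equivalent
to weak convergence together with boundedness of each empirical moment.

\subsection{Free cumulants}

Given moments $m_1,m_2,\ldots$, let $M(z)=\sum_{k \geq 1} m_kz^k$. The free
cumulants are the coefficients of the R-transform
$R(x)=\sum_{k \geq 1}\kappa_kx^{k-1}$, which is defined by $M(z)=xR(x)$ for
$x=z(1+M(z))$; see \cite{NS06}. Solving for $z$ gives
\begin{equation}\label{eq:R}
M\left(\frac{x}{1+xR(x)}\right)=xR(x).
\end{equation}

\subsection{Rectangular free cumulants}

Given even moments $m_2,m_4,\ldots$ and a ratio $\gamma>0$, let instead
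$M(z)=\sum_{k \geq 1} m_{2k}z^k$. The rectangular free cumulants are the
coefficients of $R(x)=\sum_{k \geq 1}\kappa_{2k}x^k$, which is defined by
$M(z)=R(x)$ for $x=z(1+M(z))(1+\gamma M(z))$; see \cite{BG09}. Solving for $z$
gives
\begin{equation}\label{eq:Rrect}
M\left(\frac{x}{(1+R(x))(1+\gamma R(x))}\right)=R(x).
\end{equation}
These are the cumulants of \cite[Sections 2.3 and 2.4]{Fan22}. In both cases they
are polynomials in the moments, so they converge whenever the moments do.

\section{AMP algorithm for symmetric square matrices}\label{sec:square}

Consider the iteration (\ref{eq:AMP}) with
$\bW=\bO^\top\diag(\blambda)\bO \in \RR^{n \times n}$.

\subsection{Debiasing coefficients and limit covariance}

Let $\kappa_k$ be the free cumulants of the moments
$m_k=\langle \blambda^k \rangle$. Define the $t \times t$ matrices
\[\bDelta_t=\big(\langle \bu_r\bu_s \rangle\big)_{r,s \leq t}, \qquad
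\bPhi_t=\big(\langle \partial_s\bu_r \rangle\big)_{r,s \leq t},\]
where $\partial_s\bu_r=\partial_su_r(\bz_1,\ldots,\bz_{r-1},\bE)$ for $s<r$ and
$\partial_s\bu_r=0$ otherwise. The debiasing coefficients
$\bB_t=(b_{rs})_{r,s \leq t}$ and the covariance are
\begin{equation}\label{eq:BSigma}
\bB_t=R(\bPhi_t)=\sum_{j \geq 0}\kappa_{j+1}\bPhi_t^j, \qquad
\bSigma_t=\sum_{i,j \geq 0}\kappa_{i+j+2}\,\bPhi_t^i\bDelta_t(\bPhi_t^j)^\top.
\end{equation}
(Our matrices of debiasing coefficients are the transposes of those in
\cite{Fan22}.)

Starting from the limit $(U_1,E)$ of $(\bu_1,\bE)$, the state evolution is
defined recursively. Given $U_1,\ldots,U_t$ and $Z_1,\ldots,Z_{t-1}$, form
$\bSigma_t^\infty$ by substituting $\EE[U_rU_s]$,
$\EE[\partial_su_r(Z_1,\ldots,Z_{r-1},E)]$, and the limiting cumulants into
(\ref{eq:BSigma}). Then take
\[(Z_1,\ldots,Z_t) \sim \N(0,\bSigma_t^\infty) \text{ independent of } (U_1,E),
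\qquad U_{t+1}=u_{t+1}(Z_1,\ldots,Z_t,E).\]

\subsection{Main result}

\begin{assumption}\label{ass:square}
\leavevmode
\begin{enumerate}[(a)]
\item $\bO$ is Haar-distributed on the orthogonal group and independent of
$(\blambda,\bu_1,\bE)$.
\item Almost surely, $\blambda \toW \Lambda$ and $(\bu_1,\bE) \toW (U_1,E)$.
\item Each function $u_{t+1}$ is regular.
\item $\Var[\Lambda]>0$ and $\EE[U_1^2]>0$. For each $t \geq 1$, $U_{t+1}$ is not
in the linear span of $U_1,\ldots,U_t,Z_1,\ldots,Z_t$ in $L^2$.
\end{enumerate}
\end{assumption}

Condition (d) is read recursively: its instances for $U_1,\ldots,U_t$ will imply
that $\bSigma_t^\infty$ is a covariance matrix, so that $U_{t+1}$ is defined.

\begin{theorem}[{\cite[Theorem 4.3]{Fan22}}]\label{thm:square}
Suppose Assumption \ref{ass:square} holds, and fix $t \geq 1$. Then
$\bSigma_t^\infty$ is positive definite. Almost surely as $n \to \infty$,
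$\bSigma_t \to \bSigma_t^\infty$ and
\[(\bu_1,\ldots,\bu_{t+1},\bz_1,\ldots,\bz_t,\bE) \toW
(U_1,\ldots,U_{t+1},Z_1,\ldots,Z_t,E).\]
\end{theorem}

\section{AMP algorithm for rectangular matrices}\label{sec:rect}

Now let $\bW=\bO^\top\diag(\blambda)\bQ \in \RR^{m \times n}$ have singular
values $\blambda \in \RR^{\min(m,n)}$. Given $\bu_1 \in \RR^m$ and side
information $\bE \in \RR^{m \times k}$ and $\bF \in \RR^{n \times \ell}$, the
iteration is
\begin{equation}\label{eq:AMPrect}
\begin{aligned}
\bz_t&=\bW^\top\bu_t-\sum_{s<t} b_{ts}\bv_s, &\qquad
\bv_t&=v_t(\bz_1,\ldots,\bz_t,\bF),\\
\by_t&=\bW\bv_t-\sum_{s \leq t} a_{ts}\bu_s, &\qquad
\bu_{t+1}&=u_{t+1}(\by_1,\ldots,\by_t,\bE).
\end{aligned}
\end{equation}

\subsection{Debiasing coefficients and limit covariance}

Let $\kappa_{2k}$ be the rectangular free cumulants of
$m_{2k}=m^{-1}\sum_i\lambda_i^{2k}$ with ratio $\gamma=m/n$. Let
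$\bDelta_t,\bGamma_t,\bPhi_t,\bPsi_t$ be the $t \times t$ matrices with $(r,s)$
entries $\langle \bu_r\bu_s \rangle$, $\langle \bv_r\bv_s \rangle$,
$\langle \partial_s\bu_r \rangle$, and $\langle \partial_s\bv_r \rangle$. The
coefficients $\bA_t=(a_{rs})$ and $\bB_t=(b_{rs})$ are
\begin{equation}\label{eq:ABrect}
\bA_t=\sum_{j \geq 0}\kappa_{2j+2}\bPsi_t(\bPhi_t\bPsi_t)^j, \qquad
\bB_t=\gamma\sum_{j \geq 0}\kappa_{2j+2}\bPhi_t(\bPsi_t\bPhi_t)^j,
\end{equation}
and the covariances are
\begin{equation}\label{eq:covrect}
\begin{aligned}
\bOmega_t&=\gamma\sum_{i,j \geq 0}(\bPhi_t\bPsi_t)^i
\Big[\kappa_{2(i+j+1)}\bDelta_t+\kappa_{2(i+j+2)}\bPhi_t\bGamma_t\bPhi_t^\top\Big]
\big((\bPhi_t\bPsi_t)^j\big)^\top,\\
\bSigma_t&=\sum_{i,j \geq 0}(\bPsi_t\bPhi_t)^i
\Big[\kappa_{2(i+j+1)}\bGamma_t+\kappa_{2(i+j+2)}\bPsi_t\bDelta_t\bPsi_t^\top\Big]
\big((\bPsi_t\bPhi_t)^j\big)^\top.
\end{aligned}
\end{equation}
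The last column of $\bPhi_t$ vanishes, so $\bB_t$ and $\bOmega_t$ do not involve
$\bv_t$. As before, we define
$\bOmega_1^\infty,\bSigma_1^\infty,\bOmega_2^\infty,\ldots$ recursively by
substituting limiting cumulants and expectations, with
\begin{align*}
(Z_1,\ldots,Z_t) &\sim \N(0,\bOmega_t^\infty) \text{ independent of } F, &
V_t&=v_t(Z_1,\ldots,Z_t,F),\\
(Y_1,\ldots,Y_t) &\sim \N(0,\bSigma_t^\infty) \text{ independent of } (U_1,E), &
U_{t+1}&=u_{t+1}(Y_1,\ldots,Y_t,E).
\end{align*}

\subsection{Main result}

\begin{assumption}\label{ass:rect}
The ratio $m/n=\gamma \in (0,\infty)$ is fixed, and:
\begin{enumerate}[(a)]
\item $\bO$ and $\bQ$ are Haar-distributed orthogonal matrices, independent of
each other and of $(\blambda,\bu_1,\bE,\bF)$.
\item Almost surely, $\blambda \toW \Lambda$, $(\bu_1,\bE) \toW (U_1,E)$, and
$\bF \toW F$.
\item All functions $v_t$ and $u_{t+1}$ are regular.
\item $\Var[\Lambda]>0$ and $\EE[U_1^2]>0$. For each $t \geq 1$, $V_t$ is not in
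the span of $V_1,\ldots,V_{t-1},Z_1,\ldots,Z_t$, and $U_{t+1}$ is not in the
span of $U_1,\ldots,U_t,Y_1,\ldots,Y_t$.
\end{enumerate}
\end{assumption}

\begin{theorem}[{\cite[Theorem 5.3]{Fan22}}]\label{thm:rect}
Suppose Assumption \ref{ass:rect} holds, and fix $t \geq 1$. Then
$\bSigma_t^\infty$ and $\bOmega_t^\infty$ are positive definite. Almost surely as
$n \to \infty$, $\bSigma_t \to \bSigma_t^\infty$,
$\bOmega_t \to \bOmega_t^\infty$, and
\begin{align*}
(\bu_1,\ldots,\bu_{t+1},\by_1,\ldots,\by_t,\bE) &\toW
(U_1,\ldots,U_{t+1},Y_1,\ldots,Y_t,E),\\
(\bv_1,\ldots,\bv_t,\bz_1,\ldots,\bz_t,\bF) &\toW
(V_1,\ldots,V_t,Z_1,\ldots,Z_t,F).
\end{align*}
\end{theorem}

\section{Proof ideas}\label{sec:ideas}

Consider the symmetric case. Orthogonalize the sequence
$\bu_1,\bz_1,\bu_2,\bz_2,\ldots$ and call the residuals
$\bxi_1,\bzeta_1,\bxi_2,\bzeta_2,\ldots$ Given the past, $\bW$ is still invariant
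under all rotations that fix the vectors seen so far. This has two consequences.
Each $\bzeta_t$ has a uniformly random direction, so it looks like fresh Gaussian
noise. Each $\bxi_t$ is in generic position relative to $\bW$, so for every
polynomial $p$,
\begin{equation}\label{eq:generic}
\langle \bxi_s,p(\bW)\bxi_t \rangle \approx
\EE[p(\Lambda)]\,\langle \bxi_s,\bxi_t \rangle.
\end{equation}

Next, expand each $\bu_r$ in the vectors $\bxi_s$ and $\bz_s$. By Stein's lemma,
the coefficients of the $\bz_s$ are asymptotically the entries of $\bPhi$.
Stacking the iterates, the algorithm becomes a triangular linear system
$\bu=\bL\bxi+\bPhi\bz$, $\bz=(\bW-\bB)\bu$. Its solution is
$\bz=\bP(\bW)\bL\bxi$, where
\begin{equation}\label{eq:P}
\bP(\lambda)=(\lambda-\bB)\big(\Id-\bPhi(\lambda-\bB)\big)^{-1}.
\end{equation}
For $\bB=R(\bPhi)$, the definition (\ref{eq:R}) of the R-transform says that
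$\EE[\bP(\Lambda)]=0$. Then (\ref{eq:generic}) shows that $\bz_t$ is
asymptotically orthogonal to $\bxi_1,\ldots,\bxi_t$. It is therefore a linear
combination of $\bz_1,\ldots,\bz_{t-1}$ and the fresh noise $\bzeta_t$, and so it
is Gaussian.

Finally, let $\bS$ be the limit covariance. By Stein's lemma,
$\langle \bu_r,\bW\bu_s \rangle$ converges to the $(r,s)$ entry of
$\bPhi\bS+\bDelta\bB^\top$. This matrix must be symmetric, so
\[\bPhi\bS-\bS\bPhi^\top=R(\bPhi)\bDelta-\bDelta R(\bPhi)^\top.\]
If $x$ and $y$ denote left multiplication by $\bPhi$ and right multiplication by
$\bPhi^\top$, this reads $(x-y)\bS=(R(x)-R(y))\bDelta$. The series
(\ref{eq:BSigma}) is exactly $\frac{R(x)-R(y)}{x-y}\bDelta$, so we only need to
cancel $x-y$. On $t \times t$ matrices this operator is nilpotent. On infinite
matrices, however, it is injective as soon as every standard basis vector occurs
as a row of $\bPhi$. We arrange this by feeding each $\bz_s$ back into the
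algorithm after the time of interest, which does not affect the earlier iterates.

\appendix

\section{Conditioning argument}\label{app:common}

\subsection{A common setting}

We condition throughout on the spectrum, the initialization, and the side
information, and treat them as deterministic.

To cover both theorems, we split the rows $\{1,\ldots,N\}$ into one or two blocks,
each a fixed positive fraction of the whole. Let $I_1,I_2,\ldots$ be the sequence
that repeats the single block, or alternates between the two. A vector
\emph{lives on} a block if it vanishes elsewhere. Theorem \ref{thm:square} needs
only one block; in that case all statements about blocks are vacuous, and below
$\Lambda_t=\Lambda$, $\chi_t=1$, $\bD_t=\Id$, and $\rho=R$.

\begin{assumption}\label{ass:common}
The iteration (\ref{eq:AMP}) runs in $\RR^N$, with $\bu_t$ living on $I_t$ and
$\bz_t$ on $I_{t+1}$.
\begin{enumerate}[(a)]
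\item $\bW$ is symmetric, and its law is invariant under conjugation by
block-diagonal orthogonal matrices. For each polynomial $p$, the average over
$I_t$ of the diagonal of $p(\bW)$ is deterministic and tends to
$\EE[p(\Lambda_t)]$. Here $\Lambda_t$ is a non-constant random variable that
depends only on the block $I_t$.
\item $(\bu_1,\bE)$ is deterministic and $(\bu_1,\bE) \toW (U_1,E)$. The
indicator vector of $I_t$ is a column of $\bE$, with limit denoted $\chi_t$.
\item For $t \geq 2$, the restriction of $\bu_t$ to $I_t$ is a regular function of
$\bE$ and of those $\bz_s$, $s<t$, that live on $I_t$. The $(r,s)$ entry of
$\bPhi_t$ is the average of $\partial_s\bu_r$ over $I_r$, so $\bPhi_t$ has the
pattern
\begin{equation}\label{eq:pattern}
\Phi_{rs}=0 \quad \text{unless } s<r \text{ and } I_{s+1}=I_r.
\end{equation}
\item $\bB_t=\bD_t\,\rho(\bPhi_t)$, where $\bD_t=\diag(d_1,\ldots,d_t)$ is
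constant and $\rho$ is a deterministic power series converging coefficientwise to
$\rho^\infty$. For every $t \times t$ matrix $\bPhi$ with the pattern
(\ref{eq:pattern}) and for $\bB=\bD_t\,\rho^\infty(\bPhi)$, the matrix polynomial
(\ref{eq:P}) satisfies
\begin{equation}\label{eq:centering}
\EE[P_{rs}(\Lambda_s)]=0 \quad \text{for all } r,s \leq t.
\end{equation}
\end{enumerate}
\end{assumption}

This assumption is in force for the rest of the appendix.

\subsection{Gram-Schmidt residuals}

Let $\cF_t=\sigma(\bz_1,\ldots,\bz_t)$. Note that $\bu_1,\ldots,\bu_t$ and $\bB_t$
are $\cF_{t-1}$-measurable.

\begin{lemma}\label{lem:invariance}
Given $\cF_t$, the law of $\bW$ is invariant under conjugation by the
block-diagonal orthogonal matrices that fix $\bu_1,\bz_1,\ldots,\bu_t,\bz_t$.
\end{lemma}
\begin{proof}
The case $t=0$ is assumed. For the inductive step, work conditionally on
$\cF_{t-1}$. Then $\bW$ is invariant under the group $\cK$ of block-diagonal
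orthogonal matrices fixing $\bu_1,\bz_1,\ldots,\bz_{t-1},\bu_t$. Observing $\bz_t$
is the same as observing $\bW\bu_t$, and an element of $\cK$ fixes one of these
vectors exactly when it fixes the other.

Let $\cK_y$ be the stabilizer of $y$ in $\cK$. For a bounded measurable function
$f$ of a matrix $w$, define the Haar average
$\bar f(w)=\int_{\cK_{w\bu_t}} f(hwh^\top)\,dh$. For $k \in \cK$, the stabilizer of
$kwk^\top\bu_t=kw\bu_t$ is $k\cK_{w\bu_t}k^\top$, so
\[\bar f(kwk^\top)=\int_{\cK_{w\bu_t}} f\big((kh)w(kh)^\top\big)\,dh.\]
Integrating over $k$ shows that $f$ and $\bar f$ have the same average on each
$\cK$-orbit. Hence $\EE[f(\bW)]=\EE[\bar f(\bW)]$. Multiplying $f$ by a function
of $w\bu_t$ multiplies $\bar f$ by the same function, so this equality also holds
conditionally on $\bW\bu_t$. Thus the law of $\bW$ given $\bW\bu_t=y$ equals its
own average over $\cK_y$, and is $\cK_y$-invariant.
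\end{proof}

Let $\bxi_t$ and $\bzeta_t$ be the components of $\bu_t$ and $\bz_t$ orthogonal to
their predecessors in the list $\bu_1,\bz_1,\bu_2,\bz_2,\ldots$ Each vector of the
list lives on one block, so $\bxi_t$ lives on $I_t$ and $\bzeta_t$ on $I_{t+1}$.

\begin{lemma}\label{lem:residuals}
On an enlarged probability space, the following hold almost surely.
\begin{enumerate}[(a)]
\item There are vectors $\bg_1,\bg_2,\ldots$ with $\bzeta_t=|\bzeta_t|\,\bg_t$ and,
for every $t$,
\[(\bg_1,\ldots,\bg_t,\bu_1,\bE) \toW (\chi_2G_1,\ldots,\chi_{t+1}G_t,U_1,E).\]
Here the variables $G_s \sim \N(0,N/|I_{s+1}|)$ are independent of each other and
of $(U_1,E)$.
\item For all $s,t$ and every polynomial $p$,
\[\langle \bxi_s,p(\bW)\bxi_t \rangle
=\EE[p(\Lambda_t)]\,\langle \bxi_s,\bxi_t \rangle+o(1)\,|\bxi_s|\,|\bxi_t|.\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), let $\cV$ be the space of vectors living on $I_{t+1}$ and orthogonal to
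the predecessors of $\bz_t$. Let $\Pi$ be the projection onto $\cV$, so that
$\bzeta_t=\Pi\bW\bu_t$. If $\bH$ is an orthogonal map of $\cV$, extended by the
identity on $\cV^\perp$, then $\bH\bzeta_t=\Pi\bH\bW\bH^\top\bu_t$. So by Lemma
\ref{lem:invariance}, $\bzeta_t$ is spherically symmetric in $\cV$ given
$\cF_{t-1}$. Take a new independent vector $\bh' \sim \N(0,\Id)$ and set
\[\bh_t=(\Id-\Pi)\bh'+\|\Pi\bh'\|\,\bzeta_t/\|\bzeta_t\|, \qquad
\bg_t=\Pi\bh_t/|\Pi\bh_t|,\]
with $\bh_t=\bh'$ if $\bzeta_t=0$. Then $\bzeta_t=|\bzeta_t|\bg_t$. Given
$\cF_{t-1}$ and $\bh_1,\ldots,\bh_{t-1}$, the vector $\bh_t$ is standard Gaussian,
so the $\bh_t$ are independent. The vector $\Pi\bh_t$ differs from the restriction
of $\bh_t$ to $I_{t+1}$ by a projection of $\bh_t$ onto an $\cF_{t-1}$-measurable
space of dimension less than $2t$. By Borel-Cantelli this difference has Euclidean
norm $O(\sqrt{\log N})$, so all its empirical moments tend to 0. In particular
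$|\Pi\bh_t|^2 \to |I_{t+1}|/N$, and (a) follows from Proposition
\ref{prop:W}(c,d).

For (b), we may assume that $s \leq t$ and $\bxi_s,\bxi_t \neq 0$. Condition on
$\cF_{t-1}$, which determines both vectors. Now let $\cV$ be the space of vectors
living on $I_t$ and orthogonal to the predecessors of $\bu_t$, with projection
$\Pi$. Then $\bxi_t \in \cV$, and $\bxi_s \perp \cV$ if $s<t$. By Lemma
\ref{lem:invariance}, we may conjugate $\bW$ by an independent Haar orthogonal map
of $\cV$. So $\langle \bxi_s,p(\bW)\bxi_t \rangle/(|\bxi_s||\bxi_t|)$ has the law
of
\[(\bxi_s/\|\bxi_s\|)^\top p(\bW)\btheta \quad \text{if } s<t, \qquad\qquad
\btheta^\top p(\bW)\btheta \quad \text{if } s=t,\]
where $\btheta$ is uniform on the unit sphere of $\cV$ and independent of $\bW$.
Since $\|\bW\|^{2k} \leq \Tr \bW^{2k}=O(N)$ for every $k$, we have
$\|p(\bW)\| \leq N^{o(1)}$. Thus both functions of $\btheta$ are
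$N^{o(1)}$-Lipschitz on the sphere. Their means over $\btheta$ are 0 and
\[\Tr(\Pi\,p(\bW))/\dim\cV=\EE[p(\Lambda_t)]+o(1),\]
because $\cV$ omits fewer than $2t$ dimensions of the block $I_t$. All these
bounds are deterministic. By Proposition \ref{prop:classical}(b), a deviation of
any fixed size has probability at most $2\exp(-N^{1-o(1)})$, and Borel-Cantelli
gives (b).
\end{proof}

\subsection{Gaussian limit}

We call the iteration \emph{non-degenerate up to time $t$} if, for each
$s \leq t$, the limit $U_s$ of $\bu_s$ is not in the span of
$U_1,Z_1,\ldots,U_{s-1},Z_{s-1}$. The next lemma at time $s-1$ provides these
limits.

\begin{lemma}\label{lem:gaussian}
If the iteration is non-degenerate up to time $t$, then almost surely
\[(\bu_1,\ldots,\bu_{t+1},\bz_1,\ldots,\bz_t,\bE) \toW
(U_1,\ldots,U_{t+1},Z_1,\ldots,Z_t,E).\]
Here $U_{s+1}=u_{s+1}(Z_1,\ldots,Z_s,E)$ and, for some constants $\alpha_{sr}$,
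\begin{equation}\label{eq:Z}
Z_s=\chi_{s+1}\sum_{r \leq s}\alpha_{sr}G_r, \qquad \alpha_{ss}>0.
\end{equation}
The entries of $\bPhi_{t+1}$ converge to
$\Phi_{rs}=\EE[\partial_su_r(Z_1,\ldots,Z_{r-1},E) \mid \chi_r=1]$, and
\begin{equation}\label{eq:stein}
\EE[U_rZ_s]=\sum_{q<r}\Phi_{rq}\,\EE[Z_qZ_s] \qquad
\text{for } r \leq t+1 \text{ and } s \leq t.
\end{equation}
\end{lemma}
\begin{proof}
We induct on $t$, proving the convergence jointly with any finite number of the
vectors $\bg_s$. The case $t=0$ is Lemma \ref{lem:residuals}(a). Assume the claim
for $t-1$, and let $\bPhi$ and $\bB$ be the limits of $\bPhi_t$ and $\bB_t$.

\medskip
{\bf Step 1: Expansion of the inputs.} The variables $U_1,Z_1,\ldots,Z_{t-1},U_t$
are linearly independent. Indeed, $U_s$ is outside the span of its predecessors by
assumption, and $Z_s$ is the first to involve $G_s$. Let $\Xi_s$ be the component
of $U_s$ orthogonal to its predecessors in $L^2$, and let
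$\delta_s=\EE[\Xi_s^2]>0$.

By (\ref{eq:stein}), the variables $\bar U_r=U_r-\sum_{q<r}\Phi_{rq}Z_q$ for
$r \leq t$ are orthogonal to all of $Z_1,\ldots,Z_{t-1}$. So $\Xi_1,\ldots,\Xi_t$
is just the Gram-Schmidt sequence of $\bar U_1,\ldots,\bar U_t$, and
\[U_r=\sum_{s \leq r}L_{rs}\Xi_s+\sum_{s<r}\Phi_{rs}Z_s.\]
Here $\bL$ is lower-triangular with unit diagonal, and $L_{rs}=0$ unless
$I_r=I_s$, since variables on different blocks are orthogonal. The coefficients of
such an expansion are continuous functions of the Gram matrix wherever it is
non-singular. Hence for large $N$ we have the exact identities
\begin{equation}\label{eq:expansion}
\bu_r=\sum_{s \leq r}\hat L_{rs}\bxi_s+\sum_{s<r}\hat\Phi_{rs}\bz_s, \qquad
\hat\bL \to \bL, \quad \hat\bPhi \to \bPhi.
\end{equation}
For the same reason $\bxi_s \toW \Xi_s$, and so $|\bxi_s|^2 \to \delta_s$.

\medskip
{\bf Step 2: Inner products of the outputs.} Stack the first $t$ vectors of each
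sequence. Then (\ref{eq:expansion}) and (\ref{eq:AMP}) read
$\bu=\hat\bL\bxi+\hat\bPhi\bz$ and $\bz=(\bW-\bB_t)\bu$, where the $t \times t$
matrices act on the time index and commute with $\bW$. As
$\hat\bPhi(\bW-\bB_t)$ is strictly lower-triangular in time,
\[\bz=(\bW-\bB_t)\sum_{j<t}\big(\hat\bPhi(\bW-\bB_t)\big)^j\,\hat\bL\bxi.\]
That is, $\bz_r=\sum_s \hat p_{rs}(\bW)\bxi_s$ for polynomials $\hat p_{rs}$ of
degree at most $t$, which converge coefficientwise to the entries $p_{rs}$ of
$\bP(\lambda)\bL$. Applying Lemma \ref{lem:residuals}(b) to monomials, for all
$q,r,s \leq t$,
\begin{align*}
\langle \bz_r,\bxi_s \rangle &\to \delta_s\,\EE[p_{rs}(\Lambda_s)]
=\delta_s\sum_{j:\,I_j=I_s}\EE[P_{rj}(\Lambda_j)]\,L_{js}=0,\\
\langle \bz_q,\bz_r \rangle &\to S_{qr}:=\sum_{j \leq t}
\delta_j\,\EE[p_{qj}(\Lambda_j)\,p_{rj}(\Lambda_j)].
\end{align*}
The first line uses (\ref{eq:centering}). The matrix $(p_{rs})$ is
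lower-triangular with diagonal entries $\lambda-B_{ss}$. So if $c \in \RR^t$ has
last non-zero entry $c_s$, the term $j=s$ gives
$c^\top\bS c \geq \delta_sc_s^2\,\EE[(\Lambda_s-B_{ss})^2]>0$.

\medskip
{\bf Step 3: The new iterate.} By Step 2, the Gram matrix of
$(\bxi_1,\ldots,\bxi_t,\bz_1,\ldots,\bz_t)$ tends to the positive definite
block-diagonal matrix $\diag(\delta_1,\ldots,\delta_t,\bS)$. Project $\bz_t$ onto
the other $2t-1$ vectors, which span the same space as its predecessors. The
residual is $\bzeta_t=|\bzeta_t|\bg_t$, so
\[\bz_t=\sum_{s<t}(\beta_s+o(1))\,\bz_s+\sum_{s \leq t}o(1)\,\bxi_s
+(\sigma+o(1))\,\bg_t\]
for constants $\beta_s$ and $\sigma>0$ determined by $\bS$. Proposition
\ref{prop:W}(a,c) extends the joint convergence to $\bz_t$, and then to
$\bu_{t+1}$. The limit $Z_t=\sum_{s<t}\beta_sZ_s+\sigma\chi_{t+1}G_t$ equals
$\chi_{t+1}Z_t$, so it has the form (\ref{eq:Z}).

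Finally, fix $r \leq t+1$ and condition on $\chi_r=1$. By (\ref{eq:Z}), those $Z_s$
with $I_{s+1}=I_r$ form a non-degenerate centered Gaussian vector independent of
$(U_1,E)$, and the other $Z_s$ vanish. Thus each $\partial_su_r$ is continuous
almost surely under the limit law, and Proposition \ref{prop:W}(b), applied to the
rows in $I_r$, gives the convergence of row $r$ of $\bPhi_{t+1}$. Stein's lemma
gives (\ref{eq:stein}) conditionally on $\chi_r=1$. On $\chi_r=0$, the variable
$U_r$ and all $Z_q$ with $\Phi_{rq} \neq 0$ vanish. This proves (\ref{eq:stein}).
\end{proof}

\subsection{Symmetry determines the covariance}

Suppose the iteration is non-degenerate up to time $T \geq 1$. Its
\emph{continuation after time $T$} is obtained by replacing all later
nonlinearities with
\begin{equation}\label{eq:continuation}
\bu_t=\bz_{t-2T-1}+\bz_{t-1}^2 \qquad \text{for } t>T,
\end{equation}
where $\bz_s=0$ for $s \leq 0$. This does not change
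$\bu_1,\bz_1,\ldots,\bu_T,\bz_T$. Both lags in (\ref{eq:continuation}) are odd, so
$\bu_t$ lives on $I_t$. The debiasing coefficients are given by the same rule as
before, and in both of our applications Assumption \ref{ass:common} is verified
for arbitrary regular nonlinearities, so it covers the continuation. The square
is there only to preserve non-degeneracy.

\begin{lemma}\label{lem:covariance}
The continuation is non-degenerate at all times. Let $\bPhi$ and $\bB$ be its
infinite limit matrices, and let $\bC=(\EE[U_rU_s])_{r,s \geq 1}$. Then
$\bS=(\EE[Z_rZ_s])_{r,s \geq 1}$ is the unique infinite matrix satisfying
\begin{equation}\label{eq:sylvester}
\bPhi\bS-\bS\bPhi^\top=\bB\bC-\bC\bB^\top.
\end{equation}
\end{lemma}
\begin{proof}
Let $t>T$, and assume non-degeneracy up to time $t-1$. By (\ref{eq:Z}), given
$(U_1,E,G_1,\ldots,G_{t-2})$ with $\chi_t=1$, the variable $U_t$ is a polynomial
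of degree exactly two in $G_{t-1}$. Its predecessors have degree at most one, so
$U_t$ is not in their span. Hence Lemma \ref{lem:gaussian} applies at all times.

Each entry in (\ref{eq:sylvester}) is a finite sum, because $\bPhi$ and $\bB$ are
lower-triangular. By (\ref{eq:AMP}) and (\ref{eq:stein}),
\[\langle \bu_r,\bW\bu_s \rangle
=\langle \bu_r,\bz_s \rangle+\sum_{q \leq s}b_{sq}\langle \bu_r,\bu_q \rangle
\to (\bPhi\bS+\bC\bB^\top)_{rs}.\]
The left side is symmetric in $r$ and $s$, which gives (\ref{eq:sylvester}).

The difference $\bX$ of two solutions satisfies $\bPhi\bX=\bX\bPhi^\top$. For
$r \geq 1$, let $k=r+2T+1$. By (\ref{eq:continuation}) and $\EE[Z_{k-1}]=0$, row
$k$ of $\bPhi$ is the $r^\text{th}$ standard basis vector. Therefore
\[X_{rs}=(\bPhi\bX)_{ks}=(\bX\bPhi^\top)_{ks}=\sum_{q<s}X_{kq}\Phi_{sq}.\]
By induction on $s$, every column of $\bX$ vanishes.
\end{proof}

Solutions of (\ref{eq:sylvester}) come from a telescoping sum. For any
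$\rho(x)=\sum_{j \geq 0}\kappa_{j+1}x^j$ and any matrix $\bDelta$,
\begin{equation}\label{eq:telescope}
\bTheta=\sum_{i,j \geq 0}\kappa_{i+j+2}\,\bPhi^i\bDelta(\bPhi^j)^\top
\quad \text{satisfies} \quad
\bPhi\bTheta-\bTheta\bPhi^\top=\rho(\bPhi)\bDelta-\bDelta\rho(\bPhi)^\top.
\end{equation}
Indeed, the terms with $i+j=k$ contribute
$\kappa_{k+2}\big(\bPhi^{k+1}\bDelta-\bDelta(\bPhi^{k+1})^\top\big)$.

\section{Proof for symmetric square matrices}\label{app:square}

\begin{proof}[Proof of Theorem \ref{thm:square}]
Take one block, $\Lambda_t=\Lambda$, $\bD_t=\Id$, and $\rho=R$, and append a column
of ones to $\bE$. The only part of Assumption \ref{ass:common} that needs proof is
(\ref{eq:centering}). Let $M$ and $R$ now denote the series of the limit law
$\Lambda$. For $\bB=R(\bPhi)$ we have $\bP(\lambda)=f(\lambda,\bPhi)$, where
\[f(\lambda,x)=\frac{\lambda-R(x)}{1-x(\lambda-R(x))}, \qquad
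1+xf(\lambda,x)=\frac{1}{1+xR(x)-x\lambda}.\]
These are power series in $x$ with coefficients polynomial in $\lambda$. Expanding
the geometric series and applying (\ref{eq:R}),
\[1+x\,\EE[f(\Lambda,x)]=\frac{1+M\big(x/(1+xR(x))\big)}{1+xR(x)}=1.\]
So $\EE[f(\Lambda,x)]=0$, and (\ref{eq:centering}) holds.

Suppose the iteration is non-degenerate up to time $T$, as it is for $T=1$. Lemma
\ref{lem:gaussian} gives the asserted convergence at time $T$, for some
non-degenerate centered Gaussian vector $(Z_1,\ldots,Z_T)$ independent of
$(U_1,E)$. It also shows that $\bDelta_T$ and $\bPhi_T$ converge to the
corresponding expectations. For the continuation after time $T$, Lemma
\ref{lem:covariance} and (\ref{eq:telescope}) with $\bDelta=\bC$ give
$\bS=\bTheta$. Taking upper-left $T \times T$ corners,
\[\Cov[(Z_1,\ldots,Z_T)]=\lim_{n \to \infty}\bSigma_T=\bSigma_T^\infty.\]
This proves the theorem at time $T$. Assumption \ref{ass:square}(d) now says that
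the original iteration is non-degenerate up to time $T+1$, which completes the
induction.
\end{proof}

\section{Proof for rectangular matrices}\label{app:rect}

\begin{proof}[Proof of Theorem \ref{thm:rect}]
{\bf Step 1: Dilation.} Let $N=m+n$, with $I_1$ the first $m$ rows and $I_2$ the
last $n$. Set
\[\tilde\bW=\begin{pmatrix} 0 & \bW \\ \bW^\top & 0 \end{pmatrix}, \quad
\tilde\bu_{2t-1}=\begin{pmatrix} \bu_t \\ 0 \end{pmatrix}, \quad
\tilde\bz_{2t-1}=\begin{pmatrix} 0 \\ \bz_t \end{pmatrix}, \quad
\tilde\bu_{2t}=\begin{pmatrix} 0 \\ \bv_t \end{pmatrix}, \quad
\tilde\bz_{2t}=\begin{pmatrix} \by_t \\ 0 \end{pmatrix}.\]
As side information take $\diag(\bE,\bF)$ and the two block indicators. Then
(\ref{eq:AMPrect}) is the iteration (\ref{eq:AMP}) for $\tilde\bW$. Listing odd
times before even times and dropping time subscripts, (\ref{eq:ABrect}) becomes
\[\tilde\bPhi=\begin{pmatrix} 0 & \bPhi \\ \bPsi & 0 \end{pmatrix}, \qquad
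\tilde\bB=\begin{pmatrix} 0 & \bB \\ \bA & 0 \end{pmatrix}=\bD\rho(\tilde\bPhi),
\qquad \bD=\begin{pmatrix} \gamma\,\Id & 0 \\ 0 & \Id \end{pmatrix}, \qquad
\rho(x)=\frac{R(x^2)}{x}.\]
The law of $\tilde\bW$ is invariant under block-diagonal orthogonal conjugation.
Its odd powers have zero diagonal, and for $k \geq 1$ the diagonal of
$\tilde\bW^{2k}$ averages to $m_{2k}$ on $I_1$ and to $\gamma m_{2k}$ on $I_2$. So
we may take $\Lambda_s$ to be $\Lambda$ with a random sign, mixed with an atom at 0
on the larger block. It is non-constant because $\EE[\Lambda^2]>0$. This verifies
Assumption \ref{ass:common} except for (\ref{eq:centering}). From now on, all
moments, cumulants, and power series denote their limits.

\medskip
{\bf Step 2: Centering.} Let $\tilde\bPhi$ have the pattern (\ref{eq:pattern}), and
put $\bD'=\gamma\bD^{-1}$ and $\bR=R(\tilde\bPhi^2)$. Since $\tilde\bPhi$ exchanges
odd and even times, $\tilde\bPhi\bD=\bD'\tilde\bPhi$ and
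$\tilde\bPhi\bD'=\bD\tilde\bPhi$. In particular $\bD$ commutes with
$\tilde\bPhi^2$, while $\tilde\bB=\rho(\tilde\bPhi)\bD'$ and
$\tilde\bPhi\tilde\bB=\bD'\bR$. Writing $\tau(x)=(1+R(x^2))(1+\gamma R(x^2))$, we get
\[(\Id+\bD'\bR-\lambda\tilde\bPhi)(\Id+\bD\bR+\lambda\tilde\bPhi)
=\tau(\tilde\bPhi)-\lambda^2\tilde\bPhi^2.\]
The first factor is $\Id-\tilde\bPhi(\lambda-\tilde\bB)$, so
\[\bP(\lambda)=\big(\lambda-\rho(\tilde\bPhi)\bD'\big)
\big(\Id+\bD\bR+\lambda\tilde\bPhi\big)
\big(\tau(\tilde\bPhi)-\lambda^2\tilde\bPhi^2\big)^{-1}.\]
As $\Lambda_s$ is symmetric, only the part even in $\lambda$ matters. Let $d$ and
$d'$ be the diagonal entries of $\bD$ and $\bD'$ at time $s$, and abbreviate
$R=R(x^2)$. Then $\tau=(1+dR)(1+d'R)$, and $\EE[\Lambda_s^{2k}]=d'm_{2k}$ for
$k \geq 1$. Column $s$ of the even part of $\bP(\lambda)$ is column $s$ of
$f(\lambda,\tilde\bPhi)$, where
\[f(\lambda,x)=\frac{\lambda^2x-d'\rho(x)(1+dR)}{\tau-\lambda^2x^2}, \qquad
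1+xf(\lambda,x)=\frac{1+dR}{\tau-\lambda^2x^2}.\]
Expanding the geometric series and applying (\ref{eq:Rrect}),
\[1+x\,\EE[f(\Lambda_s,x)]=\frac{1+d'M(x^2/\tau)}{1+d'R}=1.\]
So $\EE[f(\Lambda_s,x)]=0$, and (\ref{eq:centering}) holds.

\medskip
{\bf Step 3: Covariance.} Suppose the dilated iteration is non-degenerate up to
time $T$, as it is for $T=1$. Restricting Lemma \ref{lem:gaussian} to each block
gives the asserted convergence for the iterates produced so far, with
non-degenerate centered Gaussian vectors $Y$ independent of $(U_1,E)$ and $Z$
independent of $F$. The empirical averages in (\ref{eq:covrect}) converge to the
corresponding expectations.

For the continuation after time $T$, let $\bDelta,\bGamma,\bOmega,\bSigma,
\tilde\bPhi,\tilde\bB$ denote the infinite limit matrices, and put
$\tilde\bDelta=\diag(\bDelta,\bGamma)$. Accounting for the sizes of the blocks, the
matrices in Lemma \ref{lem:covariance} are
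\[\bS=\diag\Big(\frac{n}{N}\Cov[Z],\,\frac{m}{N}\Cov[Y]\Big), \qquad
\bC=\frac{n}{N}\bD\tilde\bDelta, \qquad
\tilde\bB\bC=\rho(\tilde\bPhi)\bD'\bC=\frac{m}{N}\rho(\tilde\bPhi)\tilde\bDelta.\]
So that lemma and (\ref{eq:telescope}) give $\bS=(m/N)\bTheta$, where $\bTheta$ is
formed from $\tilde\bPhi$ and $\tilde\bDelta$ with $\kappa_k=0$ for odd $k$. Only
terms with $i,j$ both even or both odd appear in $\bTheta$, and
\[\tilde\bPhi^2=\diag(\bPhi\bPsi,\,\bPsi\bPhi), \qquad
\tilde\bPhi\tilde\bDelta\tilde\bPhi^\top
=\diag(\bPhi\bGamma\bPhi^\top,\,\bPsi\bDelta\bPsi^\top).\]
These two kinds of terms are the two terms in each bracket of (\ref{eq:covrect}),
so $\bTheta=\diag(\gamma^{-1}\bOmega,\bSigma)$. Hence $\Cov[Z]=\bOmega$ and
$\Cov[Y]=\bSigma$. Up to time $T$, these are the claimed covariances for the
original iteration. Variables on different blocks have disjoint supports, so
Assumption \ref{ass:rect}(d) now gives non-degeneracy up to time $T+1$. The theorem
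follows by induction, on taking $T=2t$.
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

\begin{proposition}\label{prop:W}
Suppose $\bX \in \RR^{N \times k}$ and $\bX \toW X$.
\begin{enumerate}[(a)]
\item If $f$ is continuous with polynomial growth, then
$(\bX,f(\bX)) \toW (X,f(X))$.
\item If $f$ is measurable, has polynomial growth, and is almost surely continuous
at $X$, then $\langle f(\bX) \rangle \to \EE[f(X)]$.
\item If $\by \toW 0$ and $c_N \to c \in \RR^k$, then
$(\bX,\bX c_N+\by) \toW (X,c^\top X)$.
\item If $\bX$ is deterministic and $\bH \in \RR^{N \times t}$ has i.i.d.\ $\N(0,1)$
entries, then almost surely $(\bX,\bH) \toW (X,H)$, where $H \sim \N(0,\Id)$ is
independent of $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
In (a--c), weak convergence of the relevant empirical laws follows from the
continuous mapping theorem and Slutsky's lemma. All their moments are bounded, and
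uniform integrability gives the claims. For (d), let $f(x,h)$ be bounded and
continuous, or equal to $\|h\|^p$. Then
$\EE\langle f(\bX,\bH) \rangle \to \EE[f(X,H)]$. The rows are independent, so the
fourth central moment of $\langle f(\bX,\bH) \rangle$ is $O(N^{-2})$, and
Borel-Cantelli gives almost sure convergence. Countably many such $f$ suffice for
weak convergence and bounded moments.
\end{proof}

We also use two classical results: Stein's lemma \cite{Ste81}, in the form obtained
by a linear change of variables, and L\'evy's concentration inequality
\cite[Theorem 5.1.4]{Ver18}.

\begin{proposition}\label{prop:classical}
\leavevmode
\begin{enumerate}[(a)]
\item Let $Z$ be a non-degenerate centered Gaussian vector. If $u$ is weakly
differentiable, and $u$ and its derivatives have polynomial growth, then
$\EE[u(Z)Z_s]=\sum_q\EE[\partial_qu(Z)]\,\EE[Z_qZ_s]$.
\item Let $\btheta$ be uniform on the unit sphere of $\RR^d$, and let $f$ be
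$L$-Lipschitz on this sphere. For a universal constant $c>0$ and all
$\varepsilon>0$,
\[\PP\big[|f(\btheta)-\EE f(\btheta)| \geq \varepsilon\big]
\leq 2\exp(-cd\varepsilon^2/L^2).\]
\end{enumerate}
\end{proposition}

\end{document}
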